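\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\st}{\mathfrak s}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cost}{\operatorname{cost}}

\title{Splitting Without Harm:\\ The Sample Cost of Non-Maleficence for Arbitrary Group Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
When the data distribution is known, fitting a separate classifier to each group hurts no group. With finitely many samples it can. We ask how much of the benefit-of-splitting a learner can collect if, with probability $1-\delta$, no group may do worse than under a given group-blind classifier. The groups may overlap arbitrarily, and there may be infinitely many. For every family of groups, every hypothesis class of VC dimension $d$, and every $\delta\le 1/n$, the minimax excess risk on a group $g$ of probability $p$ is, up to absolute constants, $\min\{1,\sqrt{(d+r(g)\log(1/\delta))/(np)}\}$. Here $r(g)$ is the chain length of the family inside $g$. One learner attains this rate on all groups at once, and for larger $\delta$ our bounds match up to a logarithm. If a small positive harm is tolerated, learnability is instead characterized by the star number, and the tolerance enters the rate only through logarithms. Neither parameter is bounded in terms of the VC dimension of the groups. For example, age thresholds can be protected with any positive tolerance but not exactly, and age intervals cannot be protected even with a small constant tolerance.
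\end{abstract}

\section{Introduction}

The usual argument for letting a medical classifier use a sensitive attribute rests on two principles. \emph{Beneficence} asks that each group receive a model that is as accurate as possible. \emph{Non-maleficence} asks that no group be worse off than under a group-blind model \cite{ustun}. Wang, Hsu, Diaz and Calmon \cite{wang} observed that the two are compatible when the distribution is known, and they quantified the resulting \emph{benefit-of-splitting}. They also showed that the guarantee against harm is lost with finitely many samples. They closed by asking when the sample-limited benefit is non-negative, and which other factors govern it.

For disjoint groups there is a simple remedy: deploy a group's own classifier only if it passes a holdout test. Protected groups overlap, however, and then the remedy breaks down. A classifier that helps women on average may harm older women. Returning older patients to the group-blind model changes the comparison for every group that contains some of them, and this can force further reversals. We therefore study two questions:
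\begin{enumerate}[label=(\roman*)]
\item For which families of groups can a learner satisfy both principles?
\item How much accuracy must each group give up so that no group is harmed?
\end{enumerate}

Theorem~\ref{thm:main} answers both. The cost to a group $g$ is set by its \emph{chain length}: the length of the longest sequence of groups in which each covers a point of $g$ missed by its predecessors. The upper and lower bounds hold for each family and each group in it. The size of the family does not appear in them.

Theorem~\ref{thm:tol} treats a weaker requirement, under which the error of each group may rise by $\alpha>0$. The governing parameter then becomes the \emph{star number}. The two theorems together determine which families are learnable under either requirement (Corollary~\ref{cor:learn}).

Our main learner draws a random decision list whose rules apply only on sets spanned by the sample. A penalty on the chain length of these sets ensures that each group is either left untouched or improved by an empirical margin. The same penalty makes the draw differentially private, which carries the margin over to the population. The results concern sample size only, and the learners are not computationally efficient.

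Section~\ref{sec:def} defines the problem. Section~\ref{sec:tax} states the minimax rate, and Section~\ref{sec:alg} gives the procedure that attains it. Section~\ref{sec:tol} treats positive tolerance, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\subsection{Related Work}

\paragraph{Splitting and personalization.}
Group-specific classifiers are studied in \cite{dwork,ustun,wang}, and Suriyakumar et al.\ \cite{suri} document the harm they can cause. Monteiro Paes et al.\ \cite{paes} prove limits on testing whether a given personalized model helps all of many disjoint groups. Thomas et al.\ \cite{thomas} enforce high-confidence constraints through a final holdout test. We determine the accuracy that such a constraint leaves attainable.

\paragraph{Multi-group learning.}
A multi-group learner competes with the best hypothesis on each of many overlapping groups \cite{blum,rothblum}. Tosh and Hsu \cite{tosh} obtain excess risk $O(\sqrt{\log(|\cG||\cH|)/n_g})$ on a group with $n_g$ samples. Okoroafor \cite{oko} obtains the optimal sample complexity for VC classes, up to logarithms, with an oracle-efficient learner. Globus-Harris et al.\ \cite{globus} give updates that raise no group's error by more than an estimation term. These guarantees all permit some harm, and they are vacuous for small enough groups. We require protection for every group, however small, and show that this changes which families are learnable. We borrow the operation of prepending a rule from \cite{tosh,globus}.

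\paragraph{Privacy.}
Our sampling rule is an exponential mechanism \cite{mcsherry}. Using a rank penalty to make a sample-dependent candidate set private is the idea of the structural exponential mechanism of Moran and Yan \cite{moran}, and Lemma~\ref{lem:step}(a) is an argument of that kind. Here the penalty also yields the guarantee against harm. Lemma~\ref{lem:transfer} is a known type of transfer theorem, proved by the monitor argument \cite{bassily,feldman}. Ideas from privacy were used for ordinary multi-group learning in \cite{zhang}.

\paragraph{Combinatorial parameters.}
Brakensiek and Guruswami \cite{bg} show that chain length and non-redundancy govern the weighted and unweighted sparsification of set families. Non-redundancy is the star number of Hanneke and Yang \cite{hanneke}, centered at the empty set. To our knowledge, neither parameter has been connected with the cost of avoiding harm.

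\subsection{Notation and Definitions}

A sample is $Z=(X,S,Y)\sim P$, with features $X\in\cX$, sensitive attributes $S\in\cS$ and label $Y\in\{0,1\}$. A \emph{group} is a member of a family $\cG$ of nonempty subsets of $\cS$. The class $\cH\subseteq\{0,1\}^{\cX}$ has VC dimension $1\le d<\infty$. To avoid questions of measurability, both families are countable. A group-blind \emph{baseline} $b:\cX\to\{0,1\}$ is given; it may have been trained on separate data.

We write $P\phi=\E\phi(Z)$. For $A\subseteq\cS$, we let $\one_A$ indicate $S\in A$ and put $P(A)=P\one_A$. A classifier $f:\cX\times\cS\to[0,1]$ gives the probability of predicting $1$. Its loss and its risk on $g$ are
\[
\ell_f(x,s,y)=|f(x,s)-y|,\qquad L_g(f)=P(\one_g\ell_f)/P(g).
\]
Statements about risks refer to groups with $P(g)>0$. Throughout, $n\ge3$ and $0<\delta\le1/20$. The letters $c,C$ denote positive absolute constants that may change between lines.

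A randomized map $\mathcal M$ is \emph{$(\varepsilon,\tau)$-private} if $\Pr(\mathcal M(D)\in E)\le e^\varepsilon\Pr(\mathcal M(D')\in E)+\tau$ for all events $E$ and all datasets $D,D'$ that differ in one entry. Both parameters add under adaptive composition \cite{dr}. Privacy enters our analysis through the following lemma, proved in Appendix~\ref{app:tools}.

\begin{lem}\label{lem:transfer}
Let $0<\varepsilon\le1/3$ and $0<\beta<1$. Let $\omega$ be the output of an $(\varepsilon,\beta/m)$-private map on i.i.d.\ samples $Z_1,\dots,Z_m$, and let $\phi_\omega$ be a $[-1,1]$-valued function determined by $\omega$ and $P$. With probability at least $1-\beta$,
\[
\sum_{i=1}^m\phi_\omega(Z_i)\le mP\phi_\omega+3\varepsilon mP|\phi_\omega|+\frac{12\log(3/\beta)}{\varepsilon}.
\]
\end{lem}

\section{Harmless Splitting}\label{sec:def}

A learner is a possibly randomized map from $n$ i.i.d.\ samples to a classifier $\hat f$.

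\begin{defn}
A learner is \emph{$(\alpha,\delta)$-harmless} if, for every $P$, with probability at least $1-\delta$,
\[
L_g(\hat f)\le L_g(b)+\alpha\qquad\text{for all }g\in\cG.
\]
The \emph{excess risk} of $f$ on $g$ is $\cE_g(f)=L_g(f)-\inf_{h\in\cH}L_g(h)$.
\end{defn}

The excess risk is the part of the group's benefit from splitting that has not been collected. Always returning $b$ is harmless and collects nothing. If $P$ were known, the Bayes classifier given $(X,S)$ would harm no group and would have $\cE_g\le0$ for all $g$. Any conflict between the two goals is therefore statistical.

\begin{defn}
A \emph{chain} in $A\subseteq\cS$ is a sequence $(s_1,g_1),\dots,(s_k,g_k)$ in $A\times\cG$ such that
\[
s_j\in g_j\setminus(g_1\cup\dots\cup g_{j-1})\qquad\text{for all }j.
\]
It is a \emph{star} if $s_j\notin g_i$ for all $i\ne j$. The \emph{chain length} $r(A)$ and the \emph{star number} $\st(A)$ are the suprema of the lengths of chains and of stars in $A$.
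\end{defn}

Both parameters are monotone in $A$. A shattered subset of $A$ gives a star, so the VC dimension of $\cG$ on $A$ is at most $\st(A)\le r(A)$.

\section{A Taxonomy of Group Families}\label{sec:tax}

For a group $g$ and $p\in(0,1]$, define
\[
\Psi(g,p)=\min\left\{1,\sqrt{\frac{d+r(g)\log(n/\delta)}{np}}\right\}.
\]

\begin{thm}\label{thm:main}
The following hold for all $\cG,\cH,b,n$ and $\delta$.
\begin{enumerate}[label=(\alph*)]
\item There is a learner with $\{0,1\}$-valued outputs such that, for every $P$, with probability at least $1-\delta$,
\[
L_g(\hat f)\le L_g(b)\quad\text{and}\quad\cE_g(\hat f)\le C\,\Psi(g,P(g))\qquad\text{for all }g\in\cG.
\]
\item Fix a $(0,\delta)$-harmless learner, a group $g$ and $p\in(0,1]$, with $p=1$ if $g=\cS$. There is a distribution with $P(g)=p$ under which, with probability at least $1/10$,
\[
\cE_g(\hat f)\ge c\,\frac{\log(1/\delta)}{\log(n/\delta)}\,\Psi(g,p).
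\]
If $r(g)=\infty$, the right side can be replaced by $1/90$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For $\delta\le1/n$ the two bounds differ by an absolute constant. In particular, a harmless learner designed for one group has no better rate on that group than the learner in (a), which serves all groups. Four examples show the range of the theorem.
\begin{itemize}
\item \emph{Disjoint groups.} Here $r(g)=1$, however many groups there are. Avoiding harm adds only a logarithmic term to $d$.

\item \emph{Intersectional groups.} Let $\cS=\{0,1\}^k$, and let the groups be obtained by fixing at most $t$ attributes. If $g$ fixes $j$ attributes, then
\[
r(g)=\sum_{i=0}^t\binom{k-j}{i}.
\]
Indeed, the indicators along a chain are linearly independent on $g$, and they are multilinear polynomials of degree at most $t$ in the free attributes. Conversely, list the sets $T$ of at most $t$ free attributes by decreasing size. Pair the point of $g$ whose free ones are exactly $T$ with the group that requires ones on $T$. This is a chain. For fixed $t$, the complexity of the groups is thus of order $k^t$, against $t\log k$ when harm is allowed.

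\item \emph{Unions of groups.} Adding unions of existing groups does not change $r$, because a union in a chain can be replaced by a member that contains the paired point. Such groups are protected at no cost to the others.

\item \emph{Thresholds.} Let $\cS=[0,1]$ and let the groups be $[0,a]$ for rational $a\in(0,1]$. The family has VC dimension one, but every group has infinite chain length. A harmless learner has constant worst-case excess risk at every sample size.
\end{itemize}

\begin{rem}
Wang et al.\ \cite{wang} measure performance on the worst group and define
\[
\epsilon^{\cH}_{\rm split}=\inf_{h\in\cH}\sup_gL_g(h)-\sup_g\inf_{h\in\cH}L_g(h).
\]
If $b\in\cH$, Theorem~\ref{thm:main}(a) gives, with probability at least $1-\delta$,
\[
\sup_gL_g(b)-\sup_gL_g(\hat f)\ge\max\Big\{0,\ \epsilon^{\cH}_{\rm split}-C\sup_g\Psi(g,P(g))\Big\}.
\]
Their question about the sign of the left side was posed for empirical risk minimizers. We answer the version in which the learner may be chosen.
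\end{rem}

\section{A Procedure for Harmless Splitting}\label{sec:alg}

The procedure takes split classifiers that have already been trained and decides where to deploy them. Its input includes a \emph{dictionary} $\cD\subseteq\cG$ of groups of finite chain length. Each $G\in\cD$ comes with a classifier $h_G$ and a weight $\pi(G)>0$, where $\sum_G\pi(G)\le1/2$.

The \emph{closure} of $B\subseteq\cS$ is
\[
\cl(B)=\cS\setminus\bigcup\{g\in\cG:g\cap B=\emptyset\}.
\]
This operator is monotone and idempotent, and $B\subseteq\cl(B)$. A group that misses $B$ also misses $\cl(B)$.

A \emph{plan} is a finite, possibly empty, sequence $\sigma=(G_t,A_t)_t$ with $G_t\in\cD$ and
\[
A_t\subseteq R_t:=G_t\setminus(G_1\cup\dots\cup G_{t-1}).
\]
Its \emph{list} is $(G_t)_t$ and its \emph{rank} is $r(\sigma)=\sum_tr(A_t)$. It is \emph{spanned} by a finite set $I\subseteq\cS$ if $A_t=R_t\cap\cl(A_t\cap I)$ for all $t$. Applying $\sigma$ to a classifier $f$ gives the classifier $f^\sigma$ that equals $h_{G_t}$ on each $A_t$ and equals $f$ elsewhere.

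For a sample of size $m$, put
\[
J=\lceil\log_2m\rceil+1,\quad\beta=\frac{\delta}{8J},\quad\Lambda=\log\frac3\beta,\quad\theta=\Big(\frac{\beta}{3m}\Big)^3,\quad\cost(G)=\log\frac1{\pi(G)}+r(G)\log\frac1\theta .
\]
For $0<\gamma\le1/72$, let $\kappa(y)=y-72\gamma|y|$. This function slightly discounts gains and inflates losses. The weight of a plan, relative to $f$, is
\begin{equation}\label{eq:w}
w(\sigma)=\theta^{r(\sigma)}\prod_t\pi(G_t)\cdot\exp\Big(\gamma\sum_{i=1}^m\kappa\big(\ell_f(Z_i)-\ell_{f^\sigma}(Z_i)\big)\Big).
\end{equation}

\begin{algorithm}[ht]
\caption{Harmless deployment of split classifiers.}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} baseline $b$, dictionary $\cD$, samples $Z_1,\dots,Z_m$
\State $f_0\gets b$ and $I\gets\{S_1,\dots,S_m\}$
\For{$j=1,\dots,J$}
\State define $w$ by \eqref{eq:w} with $f=f_{j-1}$ and $\gamma=\gamma_j:=2^{j-J}/72$
\State draw $\sigma_j$ among the plans spanned by $I$, with probability proportional to $w$
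\State $f_j\gets f_{j-1}^{\sigma_j}$
\EndFor
\State \textbf{return} $f_J$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:alg}
Fix the dictionary and draw the samples i.i.d.\ from $P$. With probability at least $1-\delta/2$, Algorithm~\ref{alg} satisfies $L_g(f_J)\le L_g(b)$ for all $g\in\cG$, and
\[
L_G(f_J)\le L_G(h_G)+146\sqrt{\frac{\cost(G)+3\Lambda}{mP(G)}}\qquad\text{for all }G\in\cD.
\]
\end{prop}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

\begin{rem}
The proof has three steps. First, withdrawing a plan from a group that it touches lowers its rank, so the sampled plan has an empirical margin on every group it touches. Second, this margin needs to generalize only for one harmed group, selected as a function of the output. As in intersection--union testing \cite{berger}, no union bound over $\cG$ is needed. Third, each group reaches its rate in the round whose $\gamma_j$ suits it, and later rounds cannot undo this because they do no harm. The proof applies unchanged to any loss with values in $[0,1]$.
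\end{rem}

\section{Splitting with a Tolerance}\label{sec:tol}

In the lower bound for thresholds, the harm to the affected group can be very small. It is natural to ask what changes if a small harm is accepted.

\begin{thm}\label{thm:tol}
Let $0<\alpha<1$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\cG$ has VC dimension at most $v$, where $v\ge1$. There is an $(\alpha,\delta)$-harmless learner such that, for every $P$, with probability at least $1-\delta$,
\[
\cE_g(\hat f)\le C\sqrt{\frac{(d+v\,\st(g))\log^5(n/(\alpha\delta))}{nP(g)}}\qquad\text{for all }g\in\cG.
\]
\item Fix a group $g$. Put $\psi=1/180$ if $\st(g)=\infty$, and otherwise
\[
\psi=\frac{\log(1/\delta)}{1440\log(n/\delta)}\min\left\{1,\sqrt{\frac{\st(g)\log(n/\delta)}{n}}\right\}.
\]
If $\alpha\le\psi$, then for every $(\alpha,\delta)$-harmless learner there is a distribution with $P(g)=1$ under which $\cE_g(\hat f)\ge\psi$ with probability at least $1/10$.
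\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:tol}.\end{proof}

The VC dimension of a finite family is at most $\log_2|\cG|$. For polynomially many groups, the dependence on $\st(g)$ is therefore sharp up to logarithms.

Call $\cG$ \emph{$\alpha$-learnable} if, for all $\epsilon>0$ and $\delta\in(0,1/20]$, there are a sample size and an $(\alpha,\delta)$-harmless learner that, for every $P$, achieves $\sup_gP(g)\cE_g(\hat f)\le\epsilon$ with probability at least $1-\delta$.

\begin{cor}\label{cor:learn}
Suppose that $\cS\in\cG$. Then $\cG$ is $0$-learnable if and only if $r(\cS)<\infty$. For $0<\alpha\le1/180$, it is $\alpha$-learnable if and only if $\st(\cS)<\infty$.
\end{cor}
\begin{proof}
Use part (a) of each theorem, with $v=\st(\cS)$, and part (b) with $g=\cS$.
\end{proof}

When harm is unrestricted, finite VC dimension suffices \cite{tosh}. The three conditions are distinct. Thresholds have star number one and infinite chain length. Intervals have VC dimension two and infinite star number.

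\section{Conclusion and Future Work}\label{sec:conc}

With finitely many samples, the benefit that a group can safely draw from splitting depends on how the other protected groups cut across it. Chain length measures this effect exactly when no harm is allowed. The star number decides learnability when a small harm is allowed.

Two questions remain. The first is whether the rate of Theorem~\ref{thm:main} can be attained in polynomial time, given the split classifiers and an explicit list of groups. The second is whether the factor $v$ can be removed from Theorem~\ref{thm:tol}(a).

\appendix

\section{Standard Tools}\label{app:tools}

We use two classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Nets} \cite{behw}. From a set family of VC dimension at most $\rho$, where $\rho\ge1$, keep one representative of each trace on $m$ i.i.d.\ points. There are at most $(m+1)^\rho$ representatives. With probability at least $1-\beta$, every member differs from its representative on a set of probability at most $C(\rho\log(2m)+\log(1/\beta))/m$.
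\item \emph{Empirical risk minimization} \cite[Theorem~6.8]{ssbd}. Let $h_G\in\cH$ minimize the error on those of $m$ i.i.d.\ samples that fall in $G$. With probability at least $1-2\beta$, we have $\cE_G(h_G)\le C\sqrt{(d+\log(1/\beta))/(mP(G))}$. This form includes a Chernoff bound on the number of samples in $G$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $V=\sum_i\phi_\omega(Z_i)-mP\phi_\omega-3\varepsilon mP|\phi_\omega|$. Run $M=\lceil1/\beta\rceil$ independent copies of the experiment, with samples $Z_{k,i}$, outputs $\omega_k$ and values $V_k$. Put $V_0=0$, and draw $K\in\{0,\dots,M\}$ with probability proportional to $e^{\varepsilon V_K/4}$. The entropy of this draw is at most $\log(M+1)$, so
\[
\E\max_kV_k\le\E V_K+4\log(M+1)/\varepsilon .
\]
With the outputs fixed, one sample changes one $V_k$ by at most $2$. Hence $(\omega_1,\dots,\omega_M,K)$ is $(2\varepsilon,\beta/m)$-private. Replace $Z_{k,i}$ in its input by an independent copy, and apply privacy to the positive and negative parts of $\phi_{\omega_k}$. Since $e^{2\varepsilon}-1\le3\varepsilon$,
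\[
\E\big[\one\{K=k\}\phi_{\omega_k}(Z_{k,i})\big]\le\E\big[\one\{K=k\}(P\phi_{\omega_k}+3\varepsilon P|\phi_{\omega_k}|)\big]+2\beta/m .
\]
Summing over $k$ and $i$ gives $\E V_K\le2M\beta\le4$. Therefore $\E\max_kV_k<t/2$, where $t=12\log(3/\beta)/\varepsilon$. If $\Pr(V>t)>\beta$, then $\E\max_kV_k\ge(1-e^{-1})t$, which is a contradiction.
\end{proof}

\section{Proofs for Section~\ref{sec:tax}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Divide the data into three blocks of size $m=\lfloor n/3\rfloor$. For each integer $\rho\ge1$, let $\cG_\rho=\{g\in\cG:r(g)=\rho\}$. A set shattered by $\cG_\rho$ lies inside a member of $\cG_\rho$ and gives a star there. Hence $\cG_\rho$ has VC dimension at most $\rho$.

On the first block, apply (F1) to each $\cG_\rho$ with failure probability $2^{-\rho}\delta/4$. Let $\cD$ consist of all the representatives, with $\pi(G)=(4(m+1))^{-r(G)}$. Then $\sum_G\pi(G)\le1/3$. On the second block, train each $h_G$ by (F2) with $\beta=\pi(G)\delta/4$. On the third, run Algorithm~\ref{alg}. All the guarantees hold together with probability at least $1-\delta$. On this event, Proposition~\ref{prop:alg} shows that no group is harmed.

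The bound on $\cE_g$ is trivial if $r(g)=\infty$. Otherwise let $G$ represent $g$, and put $M=d+r(g)\log(n/\delta)$. Since $r(G)=r(g)$, we have $\cost(G)+3\Lambda\le CM$ and $P(g\triangle G)\le CM/m$. By Proposition~\ref{prop:alg} and (F2), every $h\in\cH$ satisfies
\[
P\big(\one_g(\ell_{\hat f}-\ell_h)\big)\le C\sqrt{P(G)M/m}+P(g\triangle G)\le C\sqrt{P(g)M/m}+CM/m .
\]
Divide by $P(g)$. If $M\le mP(g)$, the first term dominates. Otherwise the claim follows from $\cE_g\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

\paragraph{The construction.}
Since $d\ge1$, there are $x_0\in\cX$ and $h\in\cH$ with $h(x_0)\ne b(x_0)$. Let $X=x_0$ always. Put $W=1$ if $Y\ne b(x_0)$ and $W=-1$ otherwise. Take a chain $(s_j,g_j)_{j\le k}$ in $g$ and a number $0<\eta\le1/9$; we choose $k$ and $\eta$ below.

Draw independent signs $\zeta_j$ with $\Pr(\zeta_j=-1)=1/4$. Under $P_\zeta$, each $s_j$ has probability $p/k$ and $\E[W\mid S=s_j]=\eta\zeta_j$. Any remaining probability goes to one point outside $g$, where $W=-1$.

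Let $a_j=|\hat f(x_0,s_j)-b(x_0)|$, so that $\ell_b-\ell_{\hat f}=a_jW$ at $s_j$. Say that the learner \emph{switches} if some $a_j>0$, and let $j^*$ be the first such index. The group $g_{j^*}$ contains no later point of the chain, and nothing can be gained outside $g$. Hence $g_{j^*}$ is harmed whenever $\zeta_{j^*}=-1$.

Let $T_j=\sum_{i:S_i=s_j}W_i$. Given the sample and the learner's randomness, the odds of $\zeta_j=1$ against $\zeta_j=-1$ are $3\big(\frac{1+\eta}{1-\eta}\big)^{T_j}$. On the event
\[
F=\Big\{\max_jT_j\cdot\log\tfrac{1+\eta}{1-\eta}\le\tfrac18\log\tfrac1\delta\Big\},
\]
each sign is therefore negative with posterior probability at least $\delta^{1/8}/4$. Harmlessness, averaged over $\zeta$, gives
\[
\Pr(F\text{ and a switch})\le4\delta^{7/8}<0.291.
\]
By Markov's inequality, $\frac1k\sum_j\zeta_j\ge1/10$ except with probability $5/9$. Suppose that $\Pr(F^c)\le1/20$. Then, with probability at least $1-0.291-0.05-5/9>1/10$, there is no switch and
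\begin{equation}\label{eq:lb}
\cE_g(\hat f)\ge L_g(b)-L_g(h)=\frac\eta k\sum_j\zeta_j\ge\frac\eta{10}.
\end{equation}
By averaging, this holds with probability at least $1/10$ for some fixed $\zeta$.

\paragraph{Choice of parameters.}
Put $\Gamma=\log(n/\delta)$ and
\[
k=\min\{r(g),n\},\qquad\lambda=\min\Big\{1,\sqrt{\frac{k\Gamma}{np}}\Big\}=\min\Big\{1,\sqrt{\frac{r(g)\Gamma}{np}}\Big\},\qquad\eta=\frac{\lambda\log(1/\delta)}{72\,\Gamma}.
\]
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E e^{\lambda T_j}\le\exp\big(\frac{np}k(\lambda\eta+\lambda^2)\big)\le e^{2\Gamma}$. So $\max_jT_j\le3\Gamma/\lambda$ except with probability $ke^{-\Gamma}\le\delta$. As $\log\frac{1+\eta}{1-\eta}\le3\eta$, this gives $\Pr(F^c)\le1/20$.

If $r(g)=\infty$, take instead $k=10n^2$ and $\eta=1/9$. With probability at least $19/20$ no $s_j$ is sampled twice, and then $F$ holds because $\log\frac54<\frac18\log20$. Now \eqref{eq:lb} gives $1/90$.

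\paragraph{The term involving $d$.}
This is Assouad's argument. Put all the probability of $g$ on one $s\in g$. Given $S=s$, let $X$ be uniform on shattered points $x_1,\dots,x_d$, with $\Pr(Y=1\mid x_j,s)=(1+\eta\zeta_j)/2$. The signs are now uniform and $\eta=\frac13\min\{1,\sqrt{d/(np)}\}$. Then
\[
\cE_g(\hat f)=\frac\eta d\sum_j\big|\hat f(x_j,s)-\one\{\zeta_j=1\}\big|\in[0,\eta].
\]
Flipping one sign changes the law of the sample by at most $3np\eta^2/d\le1/3$ in KL divergence, and so by less than $1/2$ in total variation. Hence $\E\,\cE_g(\hat f)\ge\eta/4$, and $\cE_g(\hat f)\ge\eta/8$ with probability at least $1/7$. Taking the better of the two constructions proves the claim. \qed

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

Inside a group $G\in\cD$, any union of groups equals a union of at most $r(G)$ of them, since selecting members greedily produces a chain. So only countably many plans can ever be drawn.

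If $\sigma$ is spanned by $I$ and $I'\subseteq I$, let $\sigma|_{I'}$ be the plan with the same list and with sets $A'_t=R_t\cap\cl(A_t\cap I')$. The properties of the closure give the following facts.
\begin{itemize}
\item The plan $\sigma|_{I'}$ is spanned by $I'$. Every plan spanned by $I'$ is also spanned by $I$.
\item We have $A'_t\subseteq A_t$, $A'_t\cap I'=A_t\cap I'$ and $A'_t=R_t\cap\cl(A'_t)$.
\item If $I'=I\setminus g$ for a group $g$, then every $A'_t$ misses $g$.
\end{itemize}

\begin{lem}\label{lem:count}
Fix a list, a set $I$ with $|I|\le m$, and sets $B_t\subseteq R_t$. Summing over the plans with this list that are spanned by $I$ and have $A_t\supseteq B_t$ for all $t$,
\[
\sum_\sigma\theta^{\,r(\sigma)-\sum_tr(B_t)}\le(1+\theta)^m\le2.
\]
If the plan with $A_t=R_t\cap\cl(B_t)$ for all $t$ is omitted, the sum is at most $2m\theta$.
\end{lem}
\begin{proof}
If $s\notin\cl(K)$, some group contains $s$ and misses $K$. This pair can be placed at the front of any chain in $K$, so $r(K\cup\{s\})\ge r(K)+1$.

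Given $\sigma$, start from $K_t=B_t$. While $A_t\cap I$ has a point outside $\cl(K_t)$, add one such point to $K_t$. Let $F\subseteq I$ be the set of points added, over all $t$. Since $K_t\subseteq A_t$ throughout, $|F|\le r(\sigma)-\sum_tr(B_t)$. At the end $\cl(K_t)=\cl(A_t\cap I)$. The sets $R_t$ are disjoint, so
\[
A_t=R_t\cap\cl\big(B_t\cup(F\cap R_t)\big).
\]
Thus $F$ determines $\sigma$, and the sum is at most $\sum_{F\subseteq I}\theta^{|F|}\le(1+\theta)^m$. Only the omitted plan can have $F=\emptyset$, and $(1+\theta)^m-1\le2m\theta$.
\end{proof}

Taking $B_t=\emptyset$ shows that the total weight in Algorithm~\ref{alg} is finite, because $\prod_t\pi(G_t)$ sums to at most $2$ over all lists. The total is positive because the empty plan has weight $1$.

Consider one round, with current classifier $f$ and parameter $\gamma$. Call a plan \emph{fragile} if some $g\in\cG$ meets $\bigcup_tA_t$ and satisfies
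\[
\gamma\sum_{i:S_i\in g}\kappa\big(\ell_f(Z_i)-\ell_{f^\sigma}(Z_i)\big)\le2\Lambda .
\]
Call it \emph{improvable} if some $G\in\cD$ satisfies
\[
\gamma\sum_{i:S_i\in G}\kappa\big(\ell_{f^\sigma}(Z_i)-\ell_{h_G}(Z_i)\big)\ge\cost(G)+\Lambda .
\]

\begin{lem}\label{lem:step}
For fixed $f$ and $\gamma$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The draw is $(6\gamma,9m\theta)$-private.
\item For every dataset, the drawn plan is fragile with probability at most $\beta$.
\item For every dataset, it is improvable with probability at most $\beta$.
\end{enumerate}
\end{lem}
\begin{proof}
In each part we map a set of bad plans to other spanned plans, and bound the weight of the preimages of each image by Lemma~\ref{lem:count}.

(a) Let $D,D'$ differ in one entry, and let $I'$ be the set of attributes of their common entries. Let $\mathcal A$ be the set of plans spanned by $I'$. These plans are available under both datasets. Since $\kappa$ maps $[-1,1]$ into $[-2,1]$, the two laws conditioned on $\mathcal A$ agree within a factor $e^{6\gamma}$.

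Under $D$, map each spanned plan $\sigma\notin\mathcal A$ to $\sigma'=\sigma|_{I'}\ne\sigma$. The classifiers $f^\sigma$ and $f^{\sigma'}$ agree on the common entries, so $w(\sigma)\le e^{3\gamma}\theta^{r(\sigma)-r(\sigma')}w(\sigma')$. By Lemma~\ref{lem:count}, the probability of $\mathcal A^c$ is at most $2e^{3\gamma}m\theta\le3m\theta$. The same holds under $D'$. Removing the conditioning adds at most $(1+e^{6\gamma})3m\theta\le9m\theta$.

(b) For each fragile $\sigma$, choose a witness $g$ and map $\sigma$ to $\sigma'=\sigma|_{I\setminus g}\ne\sigma$. On the sample, $f^{\sigma'}$ equals $f$ inside $g$ and $f^\sigma$ outside $g$. Hence $w(\sigma)\le e^{2\Lambda}\theta^{r(\sigma)-r(\sigma')}w(\sigma')$. Lemma~\ref{lem:count} covers all preimages of $\sigma'$ at once, whatever their witnesses. The probability is at most $2m\theta e^{2\Lambda}\le\beta$.

(c) For each improvable $\sigma$, choose a witness $G$ and put $\sigma'=\sigma|_{I\setminus G}$. Let $\sigma''$ consist of $(G,\,G\cap\cl(G\cap I))$ followed by $\sigma'$. The sets of $\sigma'$ miss $G$, so $\sigma''$ is a plan spanned by $I$, of rank at most $r(G)+r(\sigma')$. On the sample, $f^{\sigma''}$ equals $h_G$ inside $G$ and $f^\sigma$ outside $G$. Since $\kappa(y+y')\ge\kappa(y)+\kappa(y')$, the exponent in \eqref{eq:w} rises by at least $\cost(G)+\Lambda$. Therefore
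\[
w(\sigma)\le e^{-\Lambda}\theta^{r(\sigma)-r(\sigma')}w(\sigma'').
\]
The plan $\sigma''$ determines $\sigma'$, so Lemma~\ref{lem:count} bounds the probability by $2e^{-\Lambda}\le\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Fix a round $j$ and write $\gamma=\gamma_j$. We have $\sum_{i\le j}\gamma_i\le2\gamma$ and $9Jm\theta\le\beta/m$. By composition, the transcript $(\sigma_1,\dots,\sigma_j)$ is $(12\gamma,\beta/m)$-private.

Let $\xi$ be any $[-1,1]$-valued function determined by the transcript and $P$. Apply Lemma~\ref{lem:transfer} to $\pm\kappa(\xi)/2$, using $|\kappa(\xi)|\le2|\xi|$. Each of the following holds with probability at least $1-\beta$:
\begin{align}
\gamma\sum_i\kappa(\xi(Z_i))&\le\gamma mP\xi+2\Lambda,\label{eq:up}\\
\gamma\sum_i\kappa(\xi(Z_i))&\ge\gamma m\big(P\xi-144\gamma P|\xi|\big)-2\Lambda.\label{eq:down}
\end{align}

If some group has $L_g(f_j)>L_g(f_{j-1})$, take the first in a fixed enumeration and put $\xi=\one_g(\ell_{f_{j-1}}-\ell_{f_j})$. Otherwise put $\xi=0$. Such a group meets $\bigcup_tA_t$ and has $P\xi<0$, so \eqref{eq:up} makes $\sigma_j$ fragile. Thus round $j$ harms some group with probability at most $2\beta$.

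Next, if some $G\in\cD$ violates
\begin{equation}\label{eq:round}
L_G(f_j)-L_G(h_G)\le144\gamma+\frac{\cost(G)+3\Lambda}{\gamma mP(G)},
\end{equation}
take the first and put $\xi=\one_G(\ell_{f_j}-\ell_{h_G})$. Otherwise put $\xi=0$. For such a group, \eqref{eq:down} makes $\sigma_j$ improvable. This also has probability at most $2\beta$.

Except with probability $4J\beta=\delta/2$, neither failure occurs in any round. Every group's risk is then non-increasing in $j$. Given $G$, let $q=\sqrt{(\cost(G)+3\Lambda)/(mP(G))}$, so that $q\ge1/m$. The claim is trivial if $q>1$. Otherwise some $\gamma_j$ lies in $(q/144,q/72]$, and in that round the right side of \eqref{eq:round} is at most $146q$. Later rounds preserve this bound.
\end{proof}

\section{Proofs for Section~\ref{sec:tol}}\label{app:tol}

We need a variant of the sleeping-experts reduction of \cite{blum,tosh}.

\begin{lem}\label{lem:exp}
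Let $(B_e,h_e)$ be countably many pairs consisting of a subset of $\cS$ and a $\{0,1\}$-valued classifier, with weights $\pi_e>0$ of sum at most $1$. Let $u$ be a given $[-2,2]$-valued function of $Z$, and let $0<\gamma\le1/4$. From $m$ samples one can construct $q:\cX\times\cS\to[0,1]$ such that, with probability at least $1-\beta$, for all $e$,
\[
P\big(\one_{B_e}(h_e-q)u\big)\le4\gamma P\big(\one_{B_e}|h_e-q||u|\big)+\frac{2\log(1/(\beta\pi_e))}{\gamma m}.
\]
\end{lem}
\begin{proof}
Start with the weights $\pi_e$. At step $i$, let $q_i(x,s)$ be the weighted average of $h_e(x,s)$ over the $e$ with $s\in B_e$, or $0$ if there are none. Put $\rho_{e,i}=\one_{B_e}(h_e-q_i)u$, and multiply the weight of $e$ by $1+\gamma\rho_{e,i}(Z_i)$. The total weight does not change, so $\prod_i(1+\gamma\rho_{e,i}(Z_i))\le1/\pi_e$. Since $1/(1+y)\le1-y+2y^2$ for $|y|\le1/2$, the product
\[
\prod_i\frac{\exp(\gamma P\rho_{e,i}-2\gamma^2P\rho_{e,i}^2)}{1+\gamma\rho_{e,i}(Z_i)}
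\]
has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-\beta$,
\[
\sum_i\big(\gamma P\rho_{e,i}-2\gamma^2P\rho_{e,i}^2\big)\le\log\frac1{\beta\pi_e^2}\qquad\text{for all }e.
\]
Now use $\rho_{e,i}^2\le2\cdot\one_{B_e}|h_e-q_i||u|$ and take $q=\frac1m\sum_iq_i$. The claim follows because $|h_e-q_i|$ is affine in $q_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tol}(a)}

Put $\Gamma=\log(n/(\alpha\delta))$, $J=\lceil\log_2n\rceil+1$, $k=\lceil\log_2(Jn/\alpha)\rceil$ and $N=1+J(2k+3)\le C\Gamma^2$. If $n<N$, return $b$; the bound is then trivial. Otherwise form $N$ blocks of size $m=\lfloor n/N\rfloor$. Each estimation step below uses a fresh block and has failure probability at most $\delta/N$. We work on the event that none fails.

The first block gives nets $\cG'\subseteq\cG$ and $\cH'\subseteq\cH$ by (F1). Starting from $f=b$, we run one phase for each $\gamma=2^{-j}/16$, $j=0,\dots,J-1$. In a phase, let $\lambda=C_0v\Gamma/(\gamma m)$ for a sufficiently large absolute constant $C_0$.

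\paragraph{A target classifier.}
Apply Lemma~\ref{lem:exp} to $\cG'\times\cH'$, with uniform weights and $u=2Y-1$. Including the errors of the nets, we obtain $f^*$ with
\begin{equation}\label{eq:target}
\cE_g(f^*)\le4\gamma+\frac{C(d+v)\Gamma}{\gamma mP(g)}\qquad\text{for all }g\in\cG.
\end{equation}
Let $W=\ell_f-\ell_{f^*}$. We describe two operations on functions $a:\cX\times\cS\to[0,1]$, where $a$ is the probability of following $f^*$ in place of $f$.

\paragraph{Cleaning.}
A \emph{$j$-formula} is a set built from $j$ groups, counted with repetition, by $\cup$, $\cap$ and $\setminus$. There are at most $(12|\cG'|)^j$ of them over $\cG'$. Pair each with the constant classifiers $0$ and $1$, with weight $(48|\cG'|)^{-j}$ for each pair. Apply Lemma~\ref{lem:exp} with $u=a(W-16\gamma)$, and return $a'=aq$. Since $|u|\le2a$, every $j$-formula $B$ over $\cG$ satisfies
\begin{equation}\label{eq:clean}
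P\big(\one_Ba'(W-8\gamma)\big)\ge-j\lambda,\qquad P\big(\one_B(a-a')(W-24\gamma)\big)\le j\lambda .
\end{equation}
Passing from $\cG'$ to $\cG$ changes $B$ on a set of probability at most $Cjv\Gamma/m$, and this error is absorbed by $C_0$.

\paragraph{Testing.}
Let $\hat\mu(g)$ be the empirical mean of $\one_Ga(W-\gamma)$, where $G\in\cG'$ represents $g$. Bernstein's inequality, a union bound over $\cG'$ and the net property give
\[
\big|\hat\mu(g)-P\big(\one_ga(W-\gamma)\big)\big|\le\gamma P(\one_ga)+\lambda\qquad\text{for all }g\in\cG.
\]
Call $g$ \emph{weak} for $a$ if $\hat\mu(g)\le3\lambda$. A weak group has $P(\one_ga(W-8\gamma))\le4\lambda$. Any other group has $P(\one_gaW)\ge2\lambda$.

\paragraph{The update.}
Let $a_0$ be obtained by cleaning the constant $1$. For $t=0,\dots,k$, let $V_t$ be the union of the groups that are weak for $a_t$. For $t<k$, obtain $a_{t+1}$ by cleaning $a_t\one_{V_t^c}$. The phase replaces $f$ by
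\[
f'=f+\bar a(f^*-f),\qquad\bar a=\frac{\sum_{t=1}^k2^ta_t}{\sum_{t=1}^k2^t}.
\]
The loss is affine in the prediction, so $\ell_{f'}=\ell_f-\bar aW=\ell_{f^*}+(1-\bar a)W$.

\paragraph{Harm.}
A group that is never weak gains from every $a_t$. Otherwise let $t^*$ be the first index at which $g$ is weak. The gain $P(\one_ga_tW)$ is at least $2\lambda$ for $t<t^*$. It is at least $-\lambda$ for $t=t^*$, by \eqref{eq:clean}, and it is zero for $t>t^*$.

If $t^*=0$, the group is untouched. If $t^*\ge2$, the term $t^*-1$ of $\bar a$ compensates for the term $t^*$. If $t^*=1$, then $P(g)\ge2\lambda$, because $g$ was not weak for $a_0$, and so $P(\one_g\bar aW)\ge-2\lambda2^{-k}\ge-2^{-k}P(g)$. In all cases $L_g(f')\le L_g(f)+2^{-k}$. The increases over all phases total at most $J2^{-k}\le\alpha/n$, so the learner is $(\alpha,\delta)$-harmless.

\paragraph{Benefit.}
We may assume that $\st(g)\le n$. Fix $t$ and consider the signed measure $\nu(B)=P(\one_Ba_t(W-8\gamma))$. Let $U$ be a union of $j$ weak groups, and divide them into two halves with unions $U_1$ and $U_2$. By \eqref{eq:clean},
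\[
\nu(U)=\nu(U_1)+\nu(U_2)-\nu(U_1\cap U_2)\le\nu(U_1)+\nu(U_2)+j\lambda.
\]
Induction gives $\nu(U)\le j\lambda(4+\lceil\log_2j\rceil)$. Also $\nu(U\cap g)=\nu(U)-\nu(U\setminus g)\le\nu(U)+(j+1)\lambda$.

Every finite union of weak groups agrees on $g$ with a union of at most $\st(g)$ of them, because a minimal subfamily with the same trace forms a star. Passing to the limit along an enumeration of the weak groups, we get $\nu(V_t\cap g)\le C\lambda\,\st(g)\Gamma$. Now write
\[
1-a_t=(1-a_0)+\sum_{i<t}\Big(a_i\one_{V_i}+\big(a_i\one_{V_i^c}-a_{i+1}\big)\Big).
\]
The last bound and the second inequality of \eqref{eq:clean} give $P(\one_g(1-a_t)(W-24\gamma))\le Ck\lambda\,\st(g)\Gamma$ for every $t\le k$. Averaging over $t$ and using \eqref{eq:target},
\[
\cE_g(f')\le28\gamma+\frac{C(d+v\,\st(g))\Gamma^5}{\gamma nP(g)}.
\]
Let $\Phi=\sqrt{(d+v\,\st(g))\Gamma^5/(nP(g))}$. The claim is trivial if $\Phi>1$. Otherwise some phase has $\gamma\in(\Phi/32,\Phi/16]$ and ends with $\cE_g\le C\Phi$. Later phases add at most $\alpha/n\le\Phi$. \qed

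\subsection{Proof of Theorem~\ref{thm:tol}(b)}

Repeat the chain construction of Appendix~\ref{app:lower} with $p=1$, a star in place of the chain, and $\st(g)$ in place of $r(g)$. The parameters chosen there give $\eta=20\psi$. Say now that the learner switches if some $a_j>1/20$, and let $j^*$ be such an index. The only point of the support in $g_{j^*}$ is $s_{j^*}$. If $\zeta_{j^*}=-1$, the risk of this group therefore rises by $a_{j^*}\eta>\psi\ge\alpha$.

The probability estimates are unchanged. With probability at least $1/10$, there is no switch and $L_g(b)-L_g(h)\ge\eta/10$. Without a switch, $L_g(\hat f)\ge L_g(b)-\eta/20$. Hence $\cE_g(\hat f)\ge\eta/20=\psi$. \qed

\end{document}
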